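# An Optimal Oracle Inequality for Summary Learning in Simulation-Based Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Amortized simulation-based inference fits a summary statistic and an inference network to $N$ simulated datasets of $n$ observations each. Li and Tang (2026) proved an oracle inequality for this problem. On the posterior scale, its remainder is $T/N$ for a class of complexity $T$. For i.i.d. simulators satisfying their regularity assumption, with parameter dimension $d$, we improve the remainder to
$$\min\Big\{1,\ \frac TN,\ \Big(\frac{T}{Nn}\Big)^{2/3}+\Big(\frac{n^{d/6}}{N}\Big)^{6/(6+d)}\Big\},$$
up to logarithmic factors and an additive $1/n$, and we prove a matching lower bound. The class needs no architectural structure, and its complexity may be nearly $Nn$ rather than $N$. Empirical risk minimization cannot attain this remainder. For observations of dimension $d_X$, our method also lowers the training size needed for error $1/n$ from $n^{2+d_X+d/2}$ to $n^{\max\{1+d/3,\,(2+d+2d_X)/4\}}$, and this exponent is optimal.

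## 1 Introduction

In simulation-based inference (SBI), a parameter $\theta\in\mathbb R^d$ has a known prior $\Pi$ with density $\pi$. A dataset $\mathbf X=(X_1,\dots,X_n)$, with $X_i\in\mathcal X\subseteq\mathbb R^{d_X}$, can be simulated at any $\theta$, but its likelihood is unavailable. An amortized method draws $N$ training pairs $(\theta_j,\mathbf X_j)$ and fits a summary $S$ and an inference network $W$. The pair $\omega=(S,W)$ returns a distribution $\mu_\omega(\cdot|\mathbf X)=\mu_W(\cdot|S(\mathbf X))$, which should approximate the posterior $\mu^*_{\mathbf X}$ of a new dataset.

Li and Tang (2026) choose $\omega$ in a class $\Omega=\mathscr S\times\mathscr W$ by minimizing the empirical mean of
$$\ell_\omega(\theta,\mathbf X)=\iint\kappa_h(y-y')\,\mu_\omega(dy|\mathbf X)\,\mu_\omega(dy'|\mathbf X)-2\int\kappa_h(\theta-y)\,\mu_\omega(dy|\mathbf X),$$
where $\kappa_h$ is the $N(0,h^2I_d)$ density. Accuracy is measured by the maximum mean discrepancy (MMD) of this kernel, averaged over the prior predictive law:
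$$\mathcal E_h(\mu)=n^{-d/2}\,\mathbb E_{\mathbf X}\,\mathrm{MMD}_h^2\big(\mu^*_{\mathbf X},\mu(\cdot|\mathbf X)\big).$$
The factor $n^{-d/2}$ is their normalization for posteriors of width $n^{-1/2}$. Suppose that some member of $\Omega$ has error at most $\varepsilon$, and that the losses have empirical covering numbers at most $(T_1/u)^T$ at radius $u$. Their main theorem (Theorem 4) states that the minimizer $\hat\omega$ satisfies, with probability at least $1-1/N$,
$$\mathcal E_h(\mu_{\hat\omega})\le C\varepsilon+C\,\frac{T\log\big(T_1N(2+h^d)\big)}{N(\sqrt n\,h)^d}.\tag{1}$$

This bound treats each dataset as a single sample, and it is vacuous once $T\ge N$. In both of their applications the data are i.i.d., so the training set holds $Nn$ observations. We determine how much these observations are worth when the simulator is regular.

### 1.1 Main Contribution

We work under the regularity assumption that Li and Tang use for their large-sample result.

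1. **A sharper oracle inequality (Theorem 1).** The complexity of an arbitrary class enters only through $(T/(Nn))^{2/3}$. The factor $(\sqrt nh)^{-d}$ disappears, and the bound holds for all bandwidths at once. Adding a validation step gives an estimator that also retains (1) for every simulator (Corollary 1).
2. **Optimality (Theorem 2).** No estimator has a smaller remainder, up to logarithms and an additive $1/n$. The empirical minimizer can have error of order $\min(1,T/N)$ even for a regular simulator, so a different estimator is needed.
3. **The optimal training size (Corollary 2).** We find the minimax rate in the large-sample regime, for errors down to almost $n^{-2}$. When $d=d_X=1$, the training size for error $1/n$ falls from $n^{7/2}$ to $n^{4/3}$.

The main step converts each candidate posterior, which is an arbitrary function of $n$ observations, into a candidate score for one observation. The conversion preserves the oracle's accuracy and the entropy of the class. The candidates can then be compared on individual observations. For this step we simulate three datasets at each parameter draw. Corollary 2 uses only one.

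### 1.2 Related Works

The closest work is Li and Tang (2026). Oracle inequalities for conditional kernel losses also appear in Chai et al. (2026) and Martino et al. (2026), where each covariate–response pair counts as one sample. Frazier et al. (2024) relate $N$ to $n$ for a given summary. Wehenkel et al. (2026) show that certain mean-pooled encoders can be trained on sets of size two, and they ask how variation within and between sets should be traded off. Transfer across sample sizes is studied by Sun et al. (2026) and, for point estimation, in arXiv:2612.21119. We know of no earlier oracle inequality for arbitrary classes of posteriors that remains informative for $T\gg N$.

Several of our ingredients are known. Klaassen (1987) proved that the influence function of a locally asymptotically linear estimator can be estimated consistently. Our conversion is a finite-sample version of that principle, proved with the decomposition of Hoeffding (1948) as in Efron and Stein (1981). The score is a classical summary; see Alsing and Wandelt (2018). Our selection criterion is a form of score matching (Hyvärinen, 2005), localized in $\theta$ as in Khoo et al. (2025). Jiang et al. (2025, 2026) learn a single-observation score, recentre it by regression, and bound the inference error in terms of the score error. We borrow their recentring step. The lower bound uses Assouad's hypercube idea (see Tsybakov, 2009).

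### 1.3 Notation

We write $|\cdot|$ for the Euclidean norm, $B(x,\varrho)$ for a closed ball, and $Pf=\int f\,dP$. One observation has law $P_\theta$, density $p(x|\theta)$, score $s_\theta=\nabla_\theta\log p(\cdot|\theta)$ and Fisher information $I(\theta)$. The posterior density is $p_{\mathbf X}$, and $\mu_S^*$ is the posterior given only $S(\mathbf X)$.

Recall that $\mathrm{MMD}_h(\mu,\nu)=\|\kappa_{h/\sqrt2}*(\mu-\nu)\|_2$. By Plancherel's identity it is nonincreasing in $h$. We let $\mathrm{MMD}_0$ be the $L_2$ distance between densities, so that $\mathcal E_h\le\mathcal E_0$ for every $h$.

Fix any constant $c_0\ge d$. Throughout, $n$ is sufficiently large, $2\le N\le n^{c_0}$, and $L=\log n$. Constants $C,c$ depend only on $d,d_X,c_0$ and the constants in Assumption 2. A *polylog* is a number $CL^C$. **The notations $A\lesssim B$ and $A=\tilde O(B)$ hide a polylog factor**, while $\asymp$ hides constants only. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$, uniformly over the models considered. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. All selections are taken to be measurable.

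### 1.4 Organization

Section 2 defines the estimator. Section 3 states the guarantees, and Section 4 discusses their limits. The appendices contain the regularity assumption and all proofs.

## 2 Summary Learning and Posterior Inference

The training set consists of independent pairs with $\theta_j\sim\Pi$ and $\mathbf X_j\sim P_{\theta_j}^{\otimes n}$, $j\le N$. A *replicated* training set also contains independent samples $\mathbf Y_j\sim P_{\theta_j}^{\otimes2n}$, so it costs $3N$ simulator calls. Let $\hat P_j$ and $\hat P_j'$ be the empirical measures of the first $\lfloor n/2\rfloor$ observations of $\mathbf X_j$ and of the remaining ones.

The construction uses two resolutions $n^{-1/2}\le b\le a$ and polylogs $\Lambda,\Lambda_1,\dots,\Lambda_5$, all fixed in the proofs. With the exponents of Assumption 2, put
$$\Theta_n=B(0,L^2),\qquad\mathcal X_n=\mathcal X\cap B\big(0,L^{2\alpha_4+2/\alpha_3}\big).$$

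### 2.1 Local Polynomial Weights

An *$a$-cell* is a half-open cube $Q$ of the grid $a\mathbb Z^d$ that meets $\Theta_n$. Let $\theta_Q$ be its centre and $N_Q$ the number of $\theta_j$ in it. Let $\mathbf v_Q(\theta)$ list the monomials of degree at most two in $(\theta-\theta_Q)/a$, and set
$$G_Q=N_Q^{-1}\sum_{\theta_j\in Q}\mathbf v_Q(\theta_j)\mathbf v_Q(\theta_j)^\top.$$
Let $\lambda_0>0$ be the least eigenvalue of the corresponding matrix under the uniform law on $Q$. Call $Q$ *usable* if $N_Q\ge L^3$ and the least eigenvalue of $G_Q$ is at least $\lambda_0/4$. For such $Q$ and $\theta_j\in Q$, define
$$w_j(\theta)=N_Q^{-1}\mathbf v_Q(\theta)^\top G_Q^{-1}\mathbf v_Q(\theta_j).$$
Then $\sum_{\theta_j\in Q}w_j(\theta)q(\theta_j)=q(\theta)$ for every quadratic polynomial $q$ and every $\theta\in\mathbb R^d$. The weights $w_j'$ are defined in the same way from $b$-cells.

### 2.2 From Candidate Posteriors to Candidate Scores

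A *field* $f$ assigns to each usable $a$-cell $Q$ a function $f^Q_\theta(x)\in\mathbb R^d$. This function is a polynomial of degree at most three in $\theta$, vanishes for $x\notin\mathcal X_n$, and is bounded by a fixed polylog for $\theta\in Q$.

To turn $\Omega$ into a set of fields, define the truncated mean
$$\Psi_\theta(\mu)=\int_{|y-\theta|\le2\Lambda/\sqrt n}\sqrt n\,(y-\theta)\,(\kappa_h*\mu)(y)\,dy.$$
Let $\psi_{\omega,j}(\mathbf x)$ be the average of $\Psi_{\theta_j}(\mu_\omega(\cdot|\mathbf x))$ over all permutations of the $n$ entries of $\mathbf x$. For a symmetric function $\psi$ of $n$ observations, set
$$(J_j\psi)(x)=\sqrt n\Big[\operatorname*{avg}_{|A|=n-1}\psi(\mathbf Y_{j,A},x)-\operatorname*{avg}_{|A|=n}\psi(\mathbf Y_{j,A})\Big],\tag{2}$$
where $A$ ranges over subsets of $\{1,\dots,2n\}$. For $x\in\mathcal X_n$, let $\varphi_{\omega,j}(x)$ be the projection of $(J_j\psi_{\omega,j})(x)$ onto $B(0,\Lambda_4)$. Set $\varphi_{\omega,j}=0$ elsewhere.

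Let $\Omega_0\subseteq\Omega$ be a smallest $e^{-\Lambda_5}$-net for the pseudometric $(\sum_j\int|\varphi_{\omega,j}-\varphi_{\omega',j}|^2dx)^{1/2}$. The set $\mathcal F$ consists of the fields
$$f_\theta^Q=\Gamma_Q(\theta)\sum_{\theta_j\in Q}w_j(\theta)\,\varphi_{\omega,j}.\tag{3}$$
Here $\omega\in\Omega_0$ is common to all cells. Each $\Gamma_Q$ is a $d\times d$ matrix that is affine in $\theta-\theta_Q$, with coefficients in $n^{-1}\mathbb Z\cap[-\Lambda_4,\Lambda_4]$.

### 2.3 The Summary Statistic

Given a finite set $\mathcal F$ of fields, let $\hat f\in\mathcal F$ minimize
$$\hat D(f)=\sum_{Q\text{ usable}}\frac{N_Q}{Na^d}\int_Q\sum_{\theta_j\in Q}\hat P_j\Big[w_j(\theta)|f_\theta^Q|^2-2\nabla w_j(\theta)\cdot f_\theta^Q\Big]d\theta.\tag{4}$$

Let $\mathbf X$ be a new dataset with empirical measure $\mathbb P_n$. Its *pilot* $t$ is the $\theta_j$ whose dataset $\mathbf X_j$ has the closest histogram to that of $\mathbf X$ in $\ell_1$, on the coarse partition of Lemma 1. With $Q$ the $a$-cell containing $t$, define
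$$\hat S(\mathbf X)=\big(t,\ \text{the coefficients of the polynomial }\theta\mapsto\mathbb P_n\hat f^Q_\theta\big).$$
If $t$ lies in no usable cell, take $\hat f^Q=0$. The summary has dimension $d+d\binom{d+3}{3}$.

### 2.4 The Inference Network

Given a continuous map $V:\mathbb R^d\to\mathbb R^d$ and a radius $\varrho$, let $m$ minimize $|V|$ over $B(t,\varrho)$. Define a density on $B(m,\Lambda_2/\sqrt n)$ by
$$q_{V,\varrho}(\theta)\propto\pi(\theta)\exp\Big\{n\int_0^1(\theta-m)\cdot V\big(m+y(\theta-m)\big)\,dy\Big\}.\tag{5}$$
If this density exceeds $\Lambda_3n^{d/2}$ anywhere, replace it by the uniform density on the same ball.

Let $Q'$ be the $b$-cell containing $t$. Our estimator $\hat\mu=\mu_{\hat W}(\cdot|\hat S(\mathbf X))$ has density $q_{\hat V,\Lambda_1b}$, where
$$\hat V(\theta)=\mathbb P_n\hat f_\theta^Q-\sum_{\theta_j\in Q'}w_j'(\theta)\,\hat P_j'\hat f_\theta^Q.$$
If $t$ lies in no usable $b$-cell, take $\hat V=0$. The estimator depends on $\mathbf X$ only through $\hat S(\mathbf X)$.

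## 3 Theoretical Investigation

Assumption 2, stated in Appendix A, is the large-sample assumption of Li and Tang without change. It requires i.i.d. data, a log-density with three derivatives in $\theta$ and Lipschitz dependence on $x$, light tails, and identifiability. Put
$$M=(Nn)^{\frac d{6+d}},\qquad r(T)=\min\Big\{1,\ \frac TN,\ \Big(\frac T{Nn}\Big)^{2/3}+\frac MN\Big\}.$$
Note that $M/N=(n^{d/6}/N)^{6/(6+d)}$.

### 3.1 Oracle Inequality

**Assumption 1.** For some $0<h\le c_0n^{-1/2}$, $\varepsilon\ge0$, $T\ge1$ and $1\le T_1\le n^{c_0}$:

1. Some $\omega^*\in\Omega$ has $\mathcal E_h(\mu_{\omega^*})\le\varepsilon$.
2. For every finitely supported probability measure $\nu$, the class $\{\ell_\omega\}$ has $L_2(\nu)$ covering number at most $(T_1/u)^T$, for all $u>0$ up to its diameter.

Li and Tang require the covering bound only on samples of size $N$ and at radii above the approximation error. With $T=N$, that version holds for every class, so it cannot describe the range $T>N$. Part 2 is the usual uniform version, which pseudo-dimension bounds supply (Haussler, 1995).

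**Theorem 1 (Oracle inequality).** *Suppose Assumptions 1 and 2 hold and the training set is replicated. For suitable $a$ and $b$, with probability at least $1-1/N$ and also in expectation,*
$$\sup_{h'\ge0}\mathcal E_{h'}(\hat\mu)\lesssim\varepsilon+\Big(\frac T{Nn}\Big)^{2/3}+\Big(\frac{n^{d/6}}N\Big)^{\frac6{6+d}}+\frac1n,$$
$$\sup_{h'\ge0}\mathcal E_{h'}(\mu^*_{\hat S})\lesssim\varepsilon+\Big(\frac T{Nn}\Big)^{2/3}+N^{-\frac4{4+d}}+\frac1n.$$

**Remark 1.** The term $(T/(Nn))^{2/3}$ is the cost of finding the informative features of one observation. The term $M/N$ is the cost of learning their means as functions of $\theta$, and it does not depend on the class. For example, take $d=1$, $N\asymp\sqrt n$ and $T=n$. Then (1) is vacuous, while Theorem 1 gives $\tilde O(\varepsilon+n^{-2/7})$.

**Corollary 1.** *Under Assumption 1, use $N$ further training pairs to choose whichever of $\hat\mu$ and $\mu_{\hat\omega}$ has the smaller mean loss. With probability at least $1-3/N$, the chosen estimator $\tilde\mu$ satisfies (1), with a larger $C$, whatever the simulator. If Assumption 2 also holds and $h\asymp n^{-1/2}$, then with the same probability*
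$$\mathcal E_h(\tilde\mu)\lesssim\varepsilon+r(T)+1/n.$$

### 3.2 Lower Bounds

Let $T_{\max}=(Nn)^{(d+2d_X)/(6+d+2d_X)}$. When $h=n^{-1/2}$, any class with at most $2^T$ members satisfies the covering condition with $T_1=6n^{d/2}$.

**Theorem 2 (Optimality).** *There are a space $\mathcal X$, a prior and constants in Assumption 2, depending only on $d$ and $d_X$, for which the following hold.*

*(a) Fix $\delta_0>0$. Suppose $1\le T\le T_{\max}$ and $r(T)\ge n^{-2+\delta_0}$. Then there are at most $2^T$ models satisfying Assumption 2 such that every estimator $\check\mu$ based on a replicated training set has*
$$\max_{\text{models}}\ \mathbb E\,\mathcal E_h(\check\mu)\gtrsim r(T)\qquad\text{for all }0\le h\le c_0n^{-1/2}.$$
*The class formed by the posteriors of these models has $\varepsilon=0$ under each of them.*

*(b) Let $h=n^{-1/2}$ and $T\ge1$. There are a model satisfying Assumption 2 and a class with at most $2^T$ members and $\varepsilon=0$ such that every empirical minimizer on the $N$ training pairs has $\mathbb E\,\mathcal E_h(\mu_{\hat\omega})\ge c\min(1,T/N)$.*

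Thus $r(T)$ is the optimal remainder, up to logarithms, whenever $T\le T_{\max}$ and $r(T)\ge1/n$. At $T=T_{\max}$ it reaches a rate that can be attained without any candidate class, as we show next.

### 3.3 Example: Large-sample Regime

Under Assumption 2, Corollary 2 of Li and Tang gives error $O(\log n/n)$ from $N=\tilde O\big(n^{2+d_X+d/2}(\sqrt nh)^{-d}\big)$ datasets.

**Corollary 2 (Large-sample regime).** *Let Assumption 2 hold, and put*
$$r_*=\Big(\frac{n^{d/6}}N\Big)^{\frac6{6+d}}+(Nn)^{-\frac4{6+d+2d_X}}.$$
*For a suitable set of fields, the estimator of Sections 2.3–2.4 uses no replicates and satisfies, with probability at least $1-1/N$ and in expectation,*
$$\mathcal E_0(\hat\mu)\lesssim r_*+n^{-2},\qquad\mathcal E_0(\mu^*_{\hat S})\lesssim N^{-\frac4{4+d}}+(Nn)^{-\frac4{6+d+2d_X}}+n^{-2}.$$
*In the setting of Theorem 2, if $r_*\ge n^{-2+\delta_0}$, every estimator has worst-case expected error $\gtrsim\min(1,r_*)$ for all $h\le c_0n^{-1/2}$.*

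*In particular, error at most $1/n$ is attained with $N=\tilde O(n^\gamma)$, where*
$$\gamma=\max\Big\{1+\frac d3,\ \frac{2+d+2d_X}4\Big\},$$
*and no smaller exponent gives error $\tilde O(1/n)$.*

**Remark 2.** Li and Tang's accuracy is limited to $\log n/n$ by their Gaussian approximation. The density (5) is not Gaussian, which is why Corollary 2 can go below this level.

**Remark 3.** Their experiments suggest that a summary needs fewer simulations than an inference network. Corollary 2 gives a precise version. At $N\asymp n^{d/6}$, the error of $\mu^*_{\hat S}$ is polynomially small in $n$, while every amortized estimator has worst-case error at least an inverse polylog.

## 4 Discussion

For regular i.i.d. simulators, the optimal remainder has two regimes. It is $T/N$ up to complexity $M$, as in (1). Beyond $M$, further complexity costs only $(T/(Nn))^{2/3}$.

The improvement needs regularity. For other simulators, including exponential families without identifiability, Corollary 1 only retains (1). Theorem 1 has a polylog factor in front of $\varepsilon$ and an additive $1/n$, and it uses replicates. We do not know whether these can be removed. Our estimator evaluates the prior density and need not belong to $\Omega$. Finally, the guarantees concern the number of simulations: we do not claim that (2) or the search in (4) can be computed efficiently.

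## Appendix A. Assumptions

**Assumption 2 (Li and Tang).** Given $\theta\in\mathbb R^d$, the observations are i.i.d. with density $p(x|\theta)=e^{-l(x,\theta)}$ on a known set $\mathcal X$. There are positive constants $c_1,\dots,c_5,\alpha_3$, nonnegative constants $\alpha_0,\alpha_1,\alpha_4,\alpha_5$, and $\alpha_2>\max(1,2\alpha_1)$ such that:

1. The $\theta$-derivatives of $l$ of orders $0$ to $3$ are bounded by $c_1(1+|x|)^{\alpha_0}(1+|\theta|)^{\alpha_1}$, and
$$|l(x,\theta)-l(x',\theta)|+|s_\theta(x)-s_\theta(x')|\le c_1(1+|x|+|x'|)^{\alpha_0}(1+|\theta|)^{\alpha_1}|x-x'|.$$
2. The prior satisfies $c_2^{-1}e^{-c_2|\theta|^{\alpha_2}}\le\pi(\theta)\le c_2e^{-|\theta|^{\alpha_2}/c_2}$ and
$$|\log\pi(\theta)-\log\pi(\theta')|\le c_2(1+|\theta|+|\theta'|)^{\alpha_2-1}|\theta-\theta'|.$$
3. $P_\theta\exp\big\{\big(|X|/(c_3(1+|\theta|)^{\alpha_4})\big)^{\alpha_3}\big\}\le2$.
4. $\mathrm{KL}(P_\theta\|P_{\theta'})\ge c_4\min(|\theta-\theta'|^2,1)$. Moreover $I(\theta)=P_\theta s_\theta s_\theta^\top=P_\theta\nabla^2_\theta l(\cdot,\theta)$, and
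$$\|I(\theta)-I(\theta')\|_{\rm F}\le c_5(1+|\theta|+|\theta'|)^{\alpha_5}|\theta-\theta'|.$$

## Appendix B. Proof of Main Results

### B.1 Preliminaries

Put $\bar s_\theta=s_\theta\mathbf 1_{\mathcal X_n}$. For $\theta,\theta'\in2\Theta_n$, Assumption 2 gives three facts.

- **(F1)** $\Pi(\Theta_n^c)$ is negligible. So is $P_\theta[(1+|X|)^k\mathbf 1\{X\notin\mathcal X_n\}]$ for each fixed $k$.
- **(F2)** On $\mathcal X_n$, the $\theta$-derivatives of $l$ up to order three are $\tilde O(1)$, and those of $p$ are $\tilde O(p)$. Hence, for some $r_0\gtrsim1$, the ratios $p(x|\theta)/p(x|\theta')$ and $\pi(\theta)/\pi(\theta')$ lie in $[1/2,2]$ whenever $|\theta-\theta'|\le r_0$.
- **(F3)** $P_\theta s_\theta=0$ and $I(\theta)\succeq2c_4I_d$. This follows by expanding $\theta'\mapsto\mathrm{KL}(P_\theta\|P_{\theta'})$ at its minimum.

We apply Hoeffding's and Bernstein's inequalities with failure probability $e^{-L^2}$, which allows union bounds over polynomially many events. The constant $K$ is chosen last, so large that the quantities $\tilde O(L^{-K})$ below are $o(1)$ and at most $r_0$.

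Let $(\theta^*,\mathbf X)$ be a test pair from the joint law. By (F1)–(F3), Hoeffding's inequality and Taylor's formula, w.o.p. we have $\theta^*\in\Theta_n$, all $X_i\in\mathcal X_n$, and, for all $|\theta-\theta^*|\le1$,
$$|\mathbb P_ns_{\theta^*}|\lesssim n^{-1/2},\qquad\big|\mathbb P_ns_\theta-\mathbb P_ns_{\theta^*}+I(\theta^*)(\theta-\theta^*)\big|\lesssim\frac{|\theta-\theta^*|}{\sqrt n}+|\theta-\theta^*|^2.\tag{6}$$

The following lemmas are proved in Appendix C.

**Lemma 1.** *There is a partition of $\mathcal X_n$ into $\tilde O(1)$ pieces, the same for all models, whose vector $H(\theta)$ of $P_\theta$-probabilities satisfies, on $2\Theta_n$,*
$$\|H(\theta)-H(\theta')\|_1\lesssim|\theta-\theta'|\lesssim\|H(\theta)-H(\theta')\|_1+1/n.$$

Write $B^*=B(\theta^*,\Lambda/\sqrt n)$, $z=\sqrt n(\theta-\theta^*)$ and $\zeta=\sqrt n\,I(\theta^*)^{-1}\mathbb P_ns_{\theta^*}$. Let $\bar z$ be the mean of $z$ under the posterior conditioned on $B^*$.

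**Lemma 2.** *For a large enough polylog $\Lambda\ge L$, the following hold w.o.p.*

*(a) $\int_{\mathbb R^d\setminus B^*}(p_{\mathbf X}+p_{\mathbf X}^2)$ is negligible.*

*(b) On any ball of radius $\tilde O(n^{-1/2})$ about $\theta^*$, the function $\log p_{\mathbf X}$ is $\tilde O(\sqrt n)$-Lipschitz and $p_{\mathbf X}\lesssim n^{d/2}$.*

*(c) The posterior law of $z$ is within $\tilde O(n^{-1/2})$ of $N(\zeta,I(\theta^*)^{-1})$ in total variation, and $|\bar z-\zeta|\lesssim n^{-1/2}$.*

*Moreover, $\mathbb E[\|p_{\mathbf X}\|_2^2\mathbf 1_E]$ is negligible for every event $E$ of negligible probability.*

**Lemma 3.** *For $0<h\le c_0n^{-1/2}$, we have $|\Psi_\theta|\le2\Lambda$ and*
$$|\Psi_\theta(\mu)-\Psi_\theta(\nu)|^2\lesssim n^{-d/2}\,\mathrm{MMD}_h^2(\mu,\nu).$$
*Also, $\Psi_{\theta^*}(\mu^*_{\mathbf X})-\bar z$ is negligible w.o.p.*

**Lemma 4.** *Let $n^{-1/2}\le a\le L^{-K}$. W.o.p., all $\theta_j$ lie in $\Theta_n$, each usable cell has $\Pi(Q)\asymp N_Q/N$, and each other cell has $\Pi(Q)\lesssim1/N$. For usable $Q$, $\theta_j\in Q$ and $|\theta-\theta_Q|\lesssim a$, we have $|w_j(\theta)|+a|\nabla w_j(\theta)|\lesssim1/N_Q$. For such $\theta$ and $x\in\mathcal X_n$,*
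$$\Big|\sum_{\theta_j\in Q}w_j(\theta)p(x|\theta_j)-p(x|\theta)\Big|+a\Big|\sum_{\theta_j\in Q}\nabla w_j(\theta)p(x|\theta_j)-\nabla_\theta p(x|\theta)\Big|\lesssim a^3p(x|\theta).$$

**Lemma 5.** *For suitable $\Lambda_2,\Lambda_3$, the following holds on the events of (6) and Lemma 2. Suppose that $|t-\theta^*|\le\varrho\lesssim L^{-K}$, that $\delta\ge1/n$, and that*
$$|V(\theta)-\mathbb P_ns_\theta|\le\delta\big(n^{-1/2}+|\theta-\theta^*|\big)\qquad\text{for }|\theta-\theta^*|\le2\varrho+\Lambda_2/\sqrt n.$$
*Then $\|q_{V,\varrho}-p_{\mathbf X}\|_2^2\lesssim n^{d/2}\delta^2$.*

**Lemma 6.** *Let $\psi$ be a symmetric square-integrable function of $n$ i.i.d. observations from $P$. If $x$ and the entries of $\mathbf Y_j$ are i.i.d. from $P$, then $\mathbb E|(J_j\psi)(x)|^2\le2\,\mathbb E|\psi|^2$.*

### B.2 A Bound for Any Set of Fields

Measure the error of a field by
$$D_Q(f)=a^{-d}\int_QP_\theta|f_\theta^Q-\bar s_\theta|^2\,d\theta,\qquad D(f)=\sum_{Q\text{ usable}}\frac{N_Q}ND_Q(f).$$

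**Proposition 1.** *Let $n^{-1/2}\le b\le a$. Let $\mathcal F$ be a nonempty set of fields determined by the $\theta_j$ and $\mathbf Y_j$, with $\log|\mathcal F|\lesssim T'$ for some $T'\ge1$. Put*
$$\Delta=\min_{f\in\mathcal F}D(f)+a^4+\frac{T'}{Nna^2}+\frac1{Na^d}.$$
*Then w.o.p.*
$$\mathcal E_0(\mu^*_{\hat S})\lesssim\Delta,\qquad\mathcal E_0(\hat\mu)\lesssim\Delta+nb^6+\frac1{Nb^d}.$$
*Both errors are $\tilde O(1)$ for every training set.*

*Proof.* Every density $q_{V,\varrho}$ is $\tilde O(n^{d/2})$, and $\mathbb E\|p_{\mathbf X}\|_2^2\lesssim n^{d/2}$ by Lemma 2. The density of $\mu^*_{\hat S}$ is $\mathbb E[p_{\mathbf X}\mid\hat S]$, so its $L_2$ error is at most that of any density determined by $\hat S$. This proves the last claim. We may therefore assume $a\le L^{-K}$.

*Step 1: selection.* Condition on the $\theta_j$ and $\mathbf Y_j$, and let $g$ minimize $D$ over $\mathcal F$. For $f\in\mathcal F$, put
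$$\rho(f)^2=\sum_{Q\text{ usable}}\frac{N_Q}{Na^d}\int_QP_\theta|f_\theta^Q-g_\theta^Q|^2d\theta\le2D(f)+2D(g).$$
Since $\nabla_\theta p=s_\theta p$ and the fields are bounded, Lemma 4 gives
$$\mathbb E[\hat D(f)-\hat D(g)]=D(f)-D(g)+\tilde O\big(a^2\rho(f)\big).$$

The difference $\hat D(f)-\hat D(g)$ is an average of $N\lfloor n/2\rfloor$ independent terms. The term for an observation $x$ simulated at $\theta_j\in Q$ has size
$$\lesssim a^{-1}\cdot a^{-d}\int_Q|f_\theta^Q(x)-g_\theta^Q(x)|\,d\theta\lesssim a^{-1}.$$
By Jensen's inequality and (F2), the average has variance $\tilde O(\rho(f)^2/(Nna^2))$. Bernstein's inequality and a union bound over $\mathcal F$ show that, w.o.p., every such average is within
$$\tilde O\Big(\rho(f)\sqrt{\frac{T'}{Nna^2}}+\frac{T'}{Nna}\Big)$$
of its mean. Take $f=\hat f$ and use $\hat D(\hat f)\le\hat D(g)$. Absorbing the terms linear in $\rho(\hat f)$ gives
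$$D(\hat f)\lesssim D(g)+a^4+\frac{T'}{Nna^2}.\tag{7}$$

*Step 2: the pilot.* By Hoeffding's inequality, w.o.p. every training histogram is within $\tilde O(n^{-1/2})$ of its mean. Fix a training set for which this, (7) and Lemma 4 hold. By Lemma 1, w.o.p. over the test pair,
$$|t-\theta^*|\lesssim\min_j|\theta_j-\theta^*|+n^{-1/2}.$$
Choose $\Lambda_1$ so that this gives $|t-\theta^*|\le\Lambda_1a$ when the $a$-cell of $\theta^*$ is usable, and likewise for $b$.

Call an $a$-cell *near* if it meets $B(\theta^*,\Lambda_1a)$. There are $\tilde O(1)$ near cells. By (F2), a given cell $Q$ is near with probability $\tilde O(\Pi(Q))$. Let $E_a$ be the event that $\theta^*\in\Theta_n$ and all near cells are usable. There are $\tilde O(a^{-d})$ cells in total, so Lemma 4 gives
$$\mathbb P(E_a^c)\lesssim1/(Na^d).$$
Define near $b$-cells and $E_b$ in the same way.

*Step 3: the summary.* Let $s^Q_\theta$ be the first-order Taylor polynomial of $\bar s_\theta$ at $\theta_Q$. Its error is $\tilde O(a^2)$ for $|\theta-\theta_Q|\lesssim a$. Expand
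$$\hat f_\theta^Q-s_\theta^Q=\sum_ku_k(\theta)\,g_{Q,k},$$
where the $u_k$ form an orthonormal basis of the cubic polynomials for the uniform law on $Q$. They are $\tilde O(1)$ within distance $\tilde O(a)$ of $Q$. Put
$$\rho_Q^2=D_Q(\hat f)+a^4,\qquad Z_Q=\sqrt n\sum_k|(\mathbb P_n-P_{\theta^*})g_{Q,k}|.$$
If $Q$ is usable and near, (F2) gives $\sum_kP_{\theta^*}|g_{Q,k}|^2\lesssim\rho_Q^2$, and hence $\mathbb E[Z_Q^2\mid\theta^*]\lesssim\rho_Q^2$. Let $\delta$ be the sum of $\rho_Q+Z_Q$ over the usable near cells. Then
$$\mathbb E\delta^2\lesssim\sum_{Q\text{ usable}}\Pi(Q)\rho_Q^2\lesssim D(\hat f)+a^4.\tag{8}$$

Work on $E_a$, and let $Q$ be the cell of $t$. Define $V^\circ(\theta)=(\mathbb P_n-P_\theta)\hat f_\theta^Q$ and $e_\theta=\hat f^Q_\theta-\bar s_\theta$. When all $X_i\in\mathcal X_n$,
$$V^\circ(\theta)-\mathbb P_ns_\theta=(\mathbb P_n-P_{\theta^*})e_\theta+(P_{\theta^*}-P_\theta)e_\theta-P_\theta\bar s_\theta.$$
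We bound the three terms uniformly over $|\theta-\theta^*|\lesssim a$.

- In the first term, the polynomial part of $e_\theta$ contributes $\tilde O(Z_Q/\sqrt n)$. The remainder $s_\theta^Q-\bar s_\theta$ is $\tilde O(a^2)$ and is $\tilde O(1)$-Lipschitz in $\theta$. By Hoeffding's inequality on an $n^{-2}$-net, it contributes $\tilde O(a^2/\sqrt n)$ w.o.p., for all near cells at once.
- The second term is $\tilde O(\rho_Q|\theta-\theta^*|)$ by (F2).
- The third term is negligible by (F1) and (F3).

As $\delta\ge a^2\ge1/n$, we obtain
$$|V^\circ(\theta)-\mathbb P_ns_\theta|\lesssim\delta\big(n^{-1/2}+|\theta-\theta^*|\big).\tag{9}$$

For the fixed true model, $q_{V^\circ,\Lambda_1a}$ is a function of $\hat S(\mathbf X)$. By Lemma 5, its normalized squared error is $\tilde O(\delta^2)$ on $E_a$, and it is $\tilde O(1)$ on $E_a^c$. The exceptional events contribute a negligible amount by Lemma 2. Now (7) and (8) prove the bound for $\mu^*_{\hat S}$.

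*Step 4: the inference network.* Given the $\theta_j$, the measures $\hat P_j'$ are independent of $\hat f$. Hence, w.o.p. over the training set, for every usable $a$-cell $Q$, every usable $b$-cell $Q'$ meeting it, and all $|\theta-\theta_{Q'}|\lesssim b$,
$$\Big|\sum_{\theta_j\in Q'}w_j'(\theta)\hat P_j'\hat f_\theta^Q-P_\theta\hat f_\theta^Q\Big|\lesssim b^3+(nN_{Q'})^{-1/2}.$$
The bias bound is Lemma 4. For the random part, expand $w_j'$ and $\hat f^Q$ in their polynomial bases and apply Hoeffding's inequality to each of the finitely many coefficients.

On $E_a\cap E_b$, therefore, $\hat V$ satisfies (9) for $|\theta-\theta^*|\lesssim b$, with $\delta$ replaced by
$$\delta'=\delta+\sqrt n\,b^3+\sum_{Q'\text{ usable, near}}N_{Q'}^{-1/2}.$$
Since $\Pi(Q')/N_{Q'}\asymp1/N$, we have $\mathbb E\delta'^2\lesssim\mathbb E\delta^2+nb^6+1/(Nb^d)$. Apply Lemma 5 with $\varrho=\Lambda_1b$ and conclude as in Step 3. ∎

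### B.3 Proof of Theorem 1

Choose
$$a=\max\Big\{\Big(\frac T{Nn}\Big)^{1/6},\ N^{-\frac1{4+d}},\ n^{-1/2}\Big\},\qquad b=\max\big\{(Nn)^{-\frac1{6+d}},\ n^{-1/2}\big\}.$$
If $b>n^{-1/2}$, then $b^4\le nb^6=1/(Nb^d)$, so $b\le N^{-1/(4+d)}$. Thus $b\le a$ in all cases. Also,
$$N^{-\frac4{4+d}}\le\max\Big\{b^4,\frac1{Nb^d}\Big\}\le nb^6+\frac1{Nb^d}\le\frac{2M}N+n^{-2}.\tag{10}$$
We may again assume $a\le L^{-K}$. It remains to bound the size and the approximation error of the set (3).

*Step 1: the oracle yields influence functions.* Put $\iota_\theta=I(\theta)^{-1}s_\theta$ and $\psi_j^\circ(\mathbf x)=n^{-1/2}\sum_i\iota_{\theta_j}(x_i)$. Lemmas 2(c) and 3 give
$$\mathbb E\big|\Psi_{\theta^*}(\mu_{\omega^*}(\cdot|\mathbf X))-\zeta\big|^2\lesssim\varepsilon+1/n.$$
The exceptional event is harmless here, because $\Psi$ is bounded and $\mathbb E|\zeta|^4\le C$. Since $\zeta$ is symmetric in the observations, averaging over permutations cannot increase this error. The same bound therefore holds for $\psi_{\omega^*,j}-\psi_j^\circ$.

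Direct calculation gives
$$(J_j\psi_j^\circ)(x)=\iota_{\theta_j}(x)-\frac1{2n}\sum_{i=1}^{2n}\iota_{\theta_j}(Y_{j,i}).$$
The last term has second moment at most $C/n$ by (F3). Applying Lemma 6 to $\psi_{\omega^*,j}-\psi_j^\circ$, conditionally on $\theta_j$, yields
$$\mathbb E\,P_{\theta_j}|J_j\psi_{\omega^*,j}-\iota_{\theta_j}|^2\lesssim\varepsilon+1/n.$$

Take $\Lambda_4\ge\sup_{2\Theta_n\times\mathcal X_n}|\iota_\theta(x)|$, so that projection can only reduce the error. Put
$$\xi_j(\omega)=P_{\theta_j}\big|\varphi_{\omega,j}-I(\theta_j)^{-1}\bar s_{\theta_j}\big|^2\,\mathbf 1\{\theta_j\in\Theta_n\}.$$
The variables $\xi_j(\omega^*)$ are i.i.d., nonnegative and $\tilde O(1)$. By Bernstein's inequality, w.o.p.
$$\frac1N\sum_j\xi_j(\omega^*)\lesssim\varepsilon+\frac1n+\frac1N.\tag{11}$$

*Step 2: the entropy is preserved.* The first term of $\ell_\omega(y,\mathbf x)$ does not depend on $y$, so
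$$\Psi_\theta(\mu_\omega(\cdot|\mathbf x))=-\frac12\int_{|y-\theta|\le2\Lambda/\sqrt n}\sqrt n\,(y-\theta)\,\ell_\omega(y,\mathbf x)\,dy.$$
Apply Jensen's inequality to the averages over $y$, permutations and subsets. Then average over $j$ and over a uniform $x\in\mathcal X_n$. This gives a probability measure $\nu$, not depending on $\omega$ or $\omega'$, such that
$$\sum_j\int|\varphi_{\omega,j}-\varphi_{\omega',j}|^2dx\lesssim Nn\,\|\ell_\omega-\ell_{\omega'}\|_{L_2(\nu)}^2.$$

By the law of large numbers, finitely many losses that are more than $2u$ apart in $L_2(\nu)$ remain so under some empirical measure. Assumption 1 thus gives a $2u$-net in $L_2(\nu)$ of size at most $(T_1/u)^T$ for $u\le1$. It follows that $\log|\Omega_0|\lesssim T$. Counting the matrices $\Gamma_Q$ as well,
$$\log|\mathcal F|\lesssim T+a^{-d}.$$
On $\mathcal X_n\times\Theta_n$ we have $p(x|\theta)\le e^{\tilde O(1)}$. So, for $\Lambda_5$ large enough, (11) also holds for the point $\omega^\circ\in\Omega_0$ closest to $\omega^*$.

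*Step 3: interpolation.* Let $\bar I(\theta)=P_\theta\bar s_\theta\bar s_\theta^\top$, which differs negligibly from $I(\theta)$. By (F2) and (F3), the functions $\bar I(\theta)$ and $\bar I(\theta)^{-1}\bar s_\theta(x)$, their first $\theta$-derivatives, and the Lipschitz constants of those derivatives are all $\tilde O(1)$. The weights reproduce affine functions, so for $\theta\in Q$,
$$\sum_{\theta_j\in Q}w_j(\theta)I(\theta_j)^{-1}\bar s_{\theta_j}=\bar I(\theta)^{-1}\bar s_\theta+\tilde O(a^2).$$
For $\Lambda_4$ large enough, some admissible $\Gamma_Q$ equals $\bar I+\tilde O(a^2)$ on $Q$. Let $f$ be the field (3) formed from these matrices and $\omega^\circ$. The weight bound, Jensen's inequality and (F2) give
$$D_Q(f)\lesssim a^4+N_Q^{-1}\sum_{\theta_j\in Q}\xi_j(\omega^\circ).$$
By (11), $D(f)\lesssim a^4+\varepsilon+1/n+1/N$.

*Step 4: conclusion.* Apply Proposition 1 with $T'=T+a^{-d}$. Our choice of $a$ gives
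$$\frac T{Nna^2}\le a^4,\qquad\frac{a^{-d}}{Nna^2}\le\frac1{Na^d}\le a^4,\qquad\frac1N\le a^4.$$
Hence $\Delta\lesssim\varepsilon+a^4+1/n$. Together with (10), this proves both bounds w.o.p., and so with probability at least $1-1/N$. They also hold in expectation, because the errors are always $\tilde O(1)$. ∎

### B.4 Proof of Corollary 1

Condition on the two estimators, and let $R_1,R_2$ be their expected squared MMD errors, without normalization. In the reproducing kernel Hilbert space of $\kappa_h$, their loss difference is
$$\langle\mu_1-\mu_2,\ \mu_1+\mu_2-2\delta_\theta\rangle.$$
It has mean $R_1-R_2$, absolute value at most $3\kappa_h(0)$, and second moment at most $32\kappa_h(0)(R_1+R_2)$. By Bernstein's inequality, with probability at least $1-1/N$ the chosen estimator has risk at most
$$2\min(R_1,R_2)+Ch^{-d}\,\frac{\log N}N.$$
Combine this with (1) and Theorem 1. For the last claim, use $1/N\le r(T)$ and the fact that $\mathcal E_h\le C$ when $h\asymp n^{-1/2}$. ∎

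### B.5 Proof of Theorem 2

*The models.* List $\mathbb Z^d$ as $k_1,k_2,\dots$ in order of nondecreasing norm. Let $\mathcal X=\bigcup_i(2ie_1+[0,1]^{d_X})$, and identify $x=2ie_1+u$ with $(k_i,u)$. Then $|k|\le C(1+|x|)$ and $|x|\le C(1+|k|)^d$.

Put $A(y)=\log\sum_{m\in\mathbb Z}e^{my-m^2/2}$. The function $A(y)-y^2/2$ is smooth and periodic, and $A''>0$, so $c\le A''\le C$. Take $\pi(\theta)\propto e^{-|\theta|^6}$ and
$$p(k,u|\theta)=\exp\Big\{\eta(\theta)\cdot k-\frac{|k|^2}2-\sum_{i=1}^dA(\eta_i(\theta))\Big\}\,g(u|\theta).\tag{12}$$

Our choices of $\eta$ and $g$ will have the following properties, with fixed constants:

- $\eta(\theta)-\theta$ is $\frac12$-Lipschitz;
- $g(\cdot|\theta)$ is a density with values in $[\frac12,\frac32]$;
- $\eta(\theta)-\theta$ and $g$ have bounded $\theta$-derivatives of orders $0$ to $3$;
- $g$ and $\nabla_\theta g$ are Lipschitz in $u$.

These imply Assumption 2 with $\alpha_0=\alpha_1=2$, $\alpha_2=6$, $\alpha_3=1/d$ and $\alpha_4=d$. Indeed, distinct cubes of $\mathcal X$ are at distance at least one, so the growth bounds give the Lipschitz bound between cubes. The variable $k-\theta$ is uniformly sub-Gaussian, which gives the tail bound. The marginal law of $k$ gives $\mathrm{KL}\ge c|\eta(\theta)-\eta(\theta')|^2$. The conditions on $I(\theta)$ follow by differentiation under the integral.

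*Two families for part (a).* Write $r=r(T)$ and $r_1=\min(1,T/N,M/N)$. Let $\Phi_1,\Phi_2$ be smooth, bounded by one in absolute value, and supported in $(-\frac12,\frac12)^d$. On $[-\frac14,\frac14]^d$, let $\Phi_1(y)=1$ and $\Phi_2(y)=y_1$. In each family, $[0,1]^d$ is divided into cubes $Q$ of side $a$, and $c_*$ is a small constant.

**Family I**, used when $r_1\ge r/2$. Take $g=1$ and
$$a=\frac1{\lfloor\min(T,M)^{1/d}\rfloor},\qquad\beta^2=\frac{c_*^2}n\min\Big(1,\frac1{Na^d}\Big),\qquad\eta(\theta)=\theta+\beta e_1\sum_Q\sigma_Q\Phi_1\Big(\frac{\theta-\theta_Q}a\Big).$$
There are $a^{-d}\le T$ signs $\sigma_Q\in\{\pm1\}$. Since $a^{-d}\le M$, we have $\beta\le c_*a^3$, so the required properties hold. Also $n\beta^2\asymp r_1$ and $na^6\ge M/N\ge r/2$.

**Family II**, used otherwise. In this case $M\le\min(T,N)$ and $(T/(Nn))^{2/3}\ge r/2$. Put
$$a_0=\Big(\frac T{Nn}\Big)^{1/6},\quad a=\frac1{\lfloor1/a_0\rfloor},\quad J=\big\lfloor(Ta_0^d)^{1/d_X}\big\rfloor^{d_X},\quad\beta=c_*a^3,\quad\bar n=\frac nJ.$$
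The bounds $M\le T\le T_{\max}$ give $1\le J\le a_0^{-2d_X}$ and $Na^d\ge N/M\ge1$.

Divide $[0,1]^{d_X}$ into $J$ equal cubes. Fix a nonzero Lipschitz function with integral zero, bounded by one and supported inside the unit cube. Let $\chi_1,\dots,\chi_J$ be its copies on the small cubes, with unchanged height. Take $\eta(\theta)=\theta$ and
$$g(u|\theta)=1+\beta\sum_{Q,m}\sigma_{Q,m}\,\Phi_2\Big(\frac{\theta-\theta_Q}a\Big)\chi_m(u).$$
There are $a^{-d}J\le T$ signs. The Lipschitz constant of $\nabla_\theta g$ in $u$ is at most $Ca^2J^{1/d_X}\le C$, and the other properties are immediate. Moreover $\bar n\beta^2\le Cc_*^2/(Na^d)$, so
$$(1+\bar n)\beta^2\le Cc_*^2.\tag{13}$$

In both families, $r\ge n^{-2+\delta_0}$ implies $a\ge cn^{-1/2+\delta_0/6}$. Define the *core* of $Q$ as $\theta_Q+a[-\frac18,\frac18]^d$. It has prior mass at least $ca^d$. If $\theta^*$ lies in the core, then $B^*\subset\theta_Q+a[-\frac14,\frac14]^d$.

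*Reduction to a conditional variance.* By monotonicity, take $h=c_0n^{-1/2}$. Draw the signs $\sigma=(\sigma_v)$ uniformly, and then draw the training set and the test pair from model $\sigma$. Let $\mathcal O$ consist of the training set, $\theta^*$ and $\mathbf X$. Let $F(\sigma)$ be the first coordinate of $\bar z$, computed under model $\sigma$. Since $\Psi_{\theta^*}(\check\mu(\cdot|\mathbf X))$ is determined by $\mathcal O$, Lemma 3 gives
$$\mathbb E\,\mathcal E_h(\check\mu)\gtrsim\mathbb E\operatorname{Var}(F\mid\mathcal O)-\text{negligible}.$$

Let $\lambda_v(\theta,\mathbf X)$ be the change in log-likelihood when $\sigma_v$ goes from $-1$ to $+1$. The perturbations have disjoint supports, so $\lambda_v$ does not depend on the other signs. Given $\mathcal O$, the signs are therefore independent. The log-odds of $\sigma_v$ are $O_v+\lambda_v(\theta^*,\mathbf X)$, where $O_v$ is the sum of $\lambda_v$ over the training datasets.

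Write $p_v=\mathbb P(\sigma_v=1\mid\mathcal O)$, and let $\sigma^{v\pm}$ be $\sigma$ with coordinate $v$ set to $\pm1$. Bessel's inequality gives
$$\operatorname{Var}(F\mid\mathcal O)\ge\sum_vp_v(1-p_v)\Big(\mathbb E\big[F(\sigma^{v+})-F(\sigma^{v-})\mid\mathcal O\big]\Big)^2.$$

Suppose $\theta^*$ lies in the core of the cube belonging to $v$. On $B^*$, the function $\lambda_v$ then depends on $\theta$ only through $z_1$. Let $\tau_v$ be the minimum of $|\partial\lambda_v/\partial z_1|$ on $B^*$. For other $\theta^*$, put $\tau_v=0$. We have
$$F(\sigma^{v+})-F(\sigma^{v-})=\int_0^1\operatorname{Cov}_y(z_1,\lambda_v)\,dy,$$
where the covariance is under the posterior of $\sigma^{v-}$, restricted to $B^*$ and tilted by $e^{y\lambda_v}$. If $\tau_v>0$, then $\lambda_v$ is monotone. The covariance then has the same sign for all $\sigma$ and $y$, and its size is at least $\tau_v\operatorname{Var}_y(z_1)$.

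Call $\sigma$ *good* if its posterior satisfies the Lipschitz bound of Lemma 2(b) on $B^*$. If both $\sigma^{v\pm}$ are good, each tilted density of $z$ has an $\tilde O(1)$-Lipschitz logarithm on $B(0,\Lambda)$. This density and its first marginal are then $\tilde O(1)$, so $\operatorname{Var}_y(z_1)\gtrsim1$. Furthermore,
$$p_v(1-p_v)\,\mathbb P(\sigma^{v+}\text{ or }\sigma^{v-}\text{ is not good}\mid\mathcal O)\le\mathbb P(\sigma\text{ is not good}\mid\mathcal O).$$
The right side has negligible expectation, while $\tau_v$ and the number of signs are polynomially bounded. Finally, $p_v(1-p_v)\ge\frac14e^{-|O_v|-|\lambda_v(\theta^*,\mathbf X)|}$. Therefore
$$\mathbb E\,\mathcal E_h(\check\mu)\gtrsim\sum_v\mathbb E\big[e^{-|O_v|}\,e^{-|\lambda_v(\theta^*,\mathbf X)|}\,\tau_v^2\big]-\text{negligible}.\tag{14}$$

*The training set has little information on each sign.* Let $\theta$ lie in the cube $Q$ of $v$. In Family I, write $y=\beta\Phi_1((\theta-\theta_Q)/a)$, and let $\bar k$ be the sample mean of the first lattice coordinate. In Family II, write $y=\beta\Phi_2((\theta-\theta_Q)/a)$ and $v=(Q,m)$. In the two families, respectively,
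$$\lambda_v=n\big[2y\bar k-A(\theta_1+y)+A(\theta_1-y)\big],\qquad\lambda_v=2\sum_{i=1}^n\operatorname{artanh}\big(y\chi_m(u_i)\big),$$
where $\theta_1$ now denotes the first coordinate of $\theta$.

Given $\sigma$ and $\theta$, Taylor's formula shows that the absolute mean and the variance of $\lambda_v$ are at most $CI_0$. Here $I_0=n\beta^2$ in Family I and $I_0=\bar n\beta^2$ in Family II. Outside $Q$, we have $\lambda_v=0$. In both families, $I_0\le C$ and $Na^dI_0\le C$. Summing over the training draws gives $\mathbb E[O_v^2\mid\sigma]\le C$, and hence $\mathbb E[e^{-|O_v|}\mid\sigma]\ge c$. The training set and the test pair are independent given $\sigma$, so $e^{-|O_v|}$ can be removed from (14).

*Family I.* On the core, $\tau_v\ge c\sqrt n\,\beta$ because $A''\ge c$. Also $\mathbb E[e^{-|\lambda_v|}\mid\sigma,\theta^*]\ge c$. The sum in (14) is thus at least $cn\beta^2\ge c'r$.

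*Family II.* Condition on $\sigma$ and on $\theta^*$ in the core. Let $G=\sum_i\chi_m(u_i)$, and let $n_m$ count the $u_i$ in the $m$th cube. On $B^*$,
$$\frac{\partial\lambda_v}{\partial z_1}=\frac{2\beta}{a\sqrt n}\sum_i\frac{\chi_m(u_i)}{1-y^2\chi_m(u_i)^2}.$$
Since $|y|\le\beta\le\frac12$, we obtain
$$\tau_v\ge\frac{2\beta}{a\sqrt n}\big(|G|-2\beta^2n_m\big)_+,\qquad|\lambda_v|\le2\beta|G|+2\beta^3n_m.$$

The summands of $G$ are bounded by one, with mean $O(\beta/J)$ and variance $\asymp1/J$. By (13),
$$\mathbb EG^2\asymp\bar n,\qquad\mathbb EG^4+\mathbb En_m^2\le C\bar n(1+\bar n).$$
Use $e^{-x}\ge1-x$, then the Cauchy–Schwarz inequality and (13):
$$\begin{aligned}\mathbb E\Big[e^{-|\lambda_v|}\big(|G|-2\beta^2n_m\big)_+^2\Big]&\ge\tfrac12\mathbb EG^2-4\beta^4\mathbb En_m^2-2\beta\,\mathbb E|G|^3-2\beta^3\mathbb E[G^2n_m]\\&\ge(c-Cc_*)\,\bar n.\end{aligned}$$
For small $c_*$, the sum in (14) is at least a constant times
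$$(a^{-d}J)\cdot a^d\cdot\frac{\beta^2}{a^2n}\cdot\bar n=c_*^2a^4\ge c_*^2\,r/2.$$
This proves (a).

*Part (b).* Use (12) with $\eta(\theta)=\theta$ and $g=1$. Let $T_0=\min(\lfloor T\rfloor,N)$. Sort datasets into $T_0$ equally likely groups using the uniform variable $u_1$ of the first observation. The group is independent of the pair formed by $\theta$ and the posterior.

Let $\nu_{\mathbf X}$ be the posterior shifted by $e_1/\sqrt n$, and put $\beta=c_*\sqrt{T_0/N}$. On each group, a candidate returns either $\mu_{\mathbf X}^*$ or $(1-\beta)\mu^*_{\mathbf X}+\beta\nu_{\mathbf X}$. This gives $2^{T_0}$ candidates, including the posterior itself. As in (a), we take $S$ to be the identity.

The loss of the second option minus that of the first is $n^{d/2}(\beta^2R+2\beta\xi)$, where, in the Hilbert space of $\kappa_h$,
$$R=n^{-d/2}\|\nu_{\mathbf X}-\mu^*_{\mathbf X}\|^2,\qquad\xi=n^{-d/2}\langle\nu_{\mathbf X}-\mu^*_{\mathbf X},\ \mu^*_{\mathbf X}-\delta_\theta\rangle.$$
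Both are bounded by a constant, and $\mathbb E[\xi\mid\mathbf X]=0$. For a Gaussian posterior with covariance $I^{-1}/n$, the quantities $R$ and $\operatorname{Var}(\xi\mid\mathbf X)$ are positive continuous functions of $I$ alone. Here $I(\theta)$ stays in a compact set of positive definite matrices. Lemma 2(c) therefore gives $\mathbb ER\ge c$ and $\mathbb E\xi^2\ge c$.

A sum $\Sigma_k$ of $k\ge1$ independent copies of $\xi$ has $\mathbb E\Sigma_k^2\asymp k$ and $\mathbb E\Sigma_k^4\le Ck^2$. Its negative part thus has mean $\frac12\mathbb E|\Sigma_k|\ge c\sqrt k$. By the Paley–Zygmund inequality, $\mathbb P(\Sigma_k\le-c\sqrt k)\ge c$.

Each group holds between $1$ and $4N/T_0$ training pairs with probability at least $1-e^{-1}-\frac14$. For small $c_*$, the second option therefore has strictly smaller empirical loss on that group with probability at least $c$. The expected error of the minimizer is at least $c\beta^2\mathbb ER\ge c'\min(1,T/N)$. ∎

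### B.6 Proof of Corollary 2

Keep $b$ as in Section B.3, and take
$$a=\max\big\{(Nn)^{-1/(6+d+2d_X)},\ N^{-1/(4+d)},\ n^{-1/2}\big\}.$$
As before, we may assume $a\le L^{-K}$. Cut $\mathcal X_n$ by a grid of side $a^2$. Let $\mathcal F$ consist of the fields that are affine in $\theta-\theta_Q$, with coefficients that are constant on each piece of $\mathcal X_n$ and lie in $n^{-1}\mathbb Z\cap[-\Lambda_4,\Lambda_4]$. Then $\log|\mathcal F|\lesssim a^{-d-2d_X}$.

Replacing $x$ by a representative of its piece changes $s_\theta(x)$ by $\tilde O(a^2)$. Linearizing in $\theta$ and rounding the coefficients add errors of the same order. Hence $\min_{\mathcal F}D\lesssim a^4$. Since $a^{-d-2d_X}/(Nna^2)\le a^4$, Proposition 1 and (10) give both upper bounds.

For the lower bound, put $r_2=(Nn)^{-4/(6+d+2d_X)}=(T_{\max}/(Nn))^{2/3}$, so that $r_*=M/N+r_2$. We always have $T_{\max}/N\ge M/N$. If $r_2\ge r_*/2$, then $r_2\ge n^{-2}$, and so $T_{\max}/N=nr_2^{3/2}\ge r_2$. In either case $r(T_{\max})\ge\min(1,r_*/2)$, and Theorem 2(a) applies with $\delta_0/2$.

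Finally, the two terms of $r_*$ equal $1/n$ at $N=n^{1+d/3}$ and $N=n^{(2+d+2d_X)/4}$, respectively. This gives the exponent $\gamma$. ∎

## Appendix C. Proof of Technical Lemmas

### C.1 Proof of Lemma 1

Cut $\mathcal X_n$ by a grid of side $w$. Put $\delta=|\theta-\theta'|\le4L^2$ and $g=l(\cdot,\theta')-l(\cdot,\theta)$. Integrating along the segment from $\theta$ to $\theta'$ shows that, on $\mathcal X_n$, both $|g|$ and its Lipschitz constant are $\tilde O(\delta)$. It also gives $\int_{\mathcal X_n}|p(\cdot|\theta)-p(\cdot|\theta')|\lesssim\delta$, which proves the first inequality.

The sum of the two KL divergences is $(P_\theta-P_{\theta'})g$. Approximating $g$ by a constant on each piece gives
$$\delta^2\lesssim(P_\theta-P_{\theta'})g\lesssim\delta\,\|H(\theta)-H(\theta')\|_1+w\delta^2+\text{negligible}.$$
The hidden factors do not depend on $w$. Taking $1/w$ to be a large polylog absorbs the middle term and proves the second inequality. ∎

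### C.2 Proof of Lemma 2

Let $\theta'$ be a posterior draw given $\mathbf X$. The pairs $(\theta',\mathbf X)$ and $(\theta^*,\mathbf X)$ have the same law. So, w.o.p., both parameters lie in $\Theta_n$, and both $H(\theta')$ and $H(\theta^*)$ lie within $\tilde O(n^{-1/2})$ of the histogram of $\mathbf X$. By Lemma 1, $\theta'\in B^*$ w.o.p. for a suitable $\Lambda$.

On $B(\theta,1)$, the function $\log p_{\mathbf X}$ is Lipschitz with constant
$$G=C(1+|\theta|)^C\sum_i(1+|X_i|)^{\alpha_0}\ge1.$$
Integrating $p_{\mathbf X}$ over $B(\theta,1/G)$ gives $p_{\mathbf X}(\theta)\le CG^d$. Hence $\mathbb E\,p_{\mathbf X}(\theta')^2\le Cn^{2d}$. By the Cauchy–Schwarz inequality, the quantities
$$\mathbb E\int_{\mathbb R^d\setminus B^*}p_{\mathbf X}^2=\mathbb E\big[p_{\mathbf X}(\theta')\mathbf 1\{\theta'\notin B^*\}\big],\qquad\mathbb E\big[\|p_{\mathbf X}\|_2^2\mathbf 1_E\big]=\mathbb E\big[p_{\mathbf X}(\theta')\mathbf 1_E\big]$$
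are negligible. This proves the last claim, and Markov's inequality gives (a).

The Lipschitz bound in (b) follows from (6) and the condition on the prior. The density bound follows by the integration argument just used.

For (c), integrate (6). On $|z|\le\Lambda$, the log posterior density of $z$ equals a constant plus
$$-\tfrac12(z-\zeta)^\top I(\theta^*)(z-\zeta)+\tilde O(n^{-1/2}).$$
Enlarge $\Lambda$ so that $\Lambda\ge|\zeta|+L$ w.o.p. The Gaussian then has negligible mass and first moment outside this ball. Normalizing and using (a) proves (c). ∎

### C.3 Proof of Lemma 3

We have $\Psi_\theta(\mu)=\mathbb E[Z\mathbf 1\{|Z|\le2\Lambda\}]$, where $Z=\sqrt n(\vartheta+h\xi-\theta)$, $\vartheta\sim\mu$, and $\xi$ is an independent standard normal vector. This gives the first bound. By the Cauchy–Schwarz inequality,
$$|\Psi_\theta(\mu)-\Psi_\theta(\nu)|^2\lesssim n^{-d/2}\|\kappa_h*(\mu-\nu)\|_2^2=n^{-d/2}\,\mathrm{MMD}^2_{\sqrt2h}(\mu,\nu).$$
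Monotonicity in the bandwidth gives the second bound.

For the last claim, conditioning the posterior on $B^*$ has a negligible effect by Lemma 2(a). After that, truncation matters only when $c_0|\xi|>\Lambda\ge L$, and this event contributes a negligible amount. Without truncation, the mean of $Z$ is $\bar z$. ∎

### C.4 Proof of Lemma 4

All $\theta_j$ lie in $\Theta_n$ w.o.p. by (F1). By Bernstein's inequality, w.o.p. every cell satisfies
$$|N_Q-N\Pi(Q)|\le N\Pi(Q)/2+CL^2.$$
Given the counts, the points in $Q$ are i.i.d. from $\Pi(\cdot|Q)$. By (F2), this law has at least half the uniform density, so $\mathbb EG_Q$ has least eigenvalue at least $\lambda_0/2$. By Hoeffding's inequality, w.o.p. every cell with $N_Q\ge L^3$ is usable. This proves the claims on $\Pi(Q)$.

The weight bounds follow from the definition. For the last bound, replace $p(x|\theta_j)$ by its quadratic Taylor polynomial about $\theta$. The weights and their gradients reproduce the value and the gradient of this polynomial. By (F2), the Taylor remainder is $\tilde O(a^3p(x|\theta))$. ∎

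### C.5 Proof of Lemma 5

Both densities have squared norm $\tilde O(n^{d/2})$, so we may assume $\delta\le L^{-K}$. By (6) and (F3), for $\theta\in B(t,\varrho)$,
$$|V(\theta)|\ge c_4|\theta-\theta^*|-|\mathbb P_ns_{\theta^*}|-n^{-1/2}.$$
On the other hand, $|V(m)|\le|V(\theta^*)|\le|\mathbb P_ns_{\theta^*}|+n^{-1/2}$. Thus
$$c_4|m-\theta^*|\le2|\mathbb P_ns_{\theta^*}|+2n^{-1/2}\lesssim n^{-1/2}.$$
This bound does not involve $\Lambda_2$, so we can choose $\Lambda_2$ with $B^*\subset B(m,\Lambda_2/\sqrt n)$.

On this ball, $p_{\mathbf X}$ is proportional to the right side of (5) with $V(\theta)$ replaced by $\mathbb P_ns_\theta$. The two exponents differ by
$$\tilde O\big(n\cdot n^{-1/2}\cdot\delta n^{-1/2}\big)=\tilde O(\delta).$$
The posterior mass outside the ball is negligible. Hence the density (5) equals $(1+\tilde O(\delta))p_{\mathbf X}\le2p_{\mathbf X}$ on the ball. By Lemma 2(b), no replacement by the uniform density occurs if $\Lambda_3$ is large enough. The result follows from $\|p_{\mathbf X}\|_2^2\lesssim n^{d/2}$ and Lemma 2(a). ∎

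### C.6 Proof of Lemma 6

It suffices to treat scalar $\psi$. Its Hoeffding decomposition is
$$\psi(\mathbf x)=\mathbb E\psi+\sum_{k=1}^n\sum_{|A|=k}g_k(\mathbf x_A),$$
where each $g_k$ is symmetric and has mean zero in each argument. With $v_k=\mathbb Eg_k^2$, we have $\operatorname{Var}\psi=\sum_k\binom nkv_k$.

Let $\bar g_k$ be the average of $g_k$ over the $k$-subsets of $\mathbf Y_j$. Let $\bar g_k(x)$ be the average of $g_k(\cdot,x)$ over its $(k-1)$-subsets. Since $\binom nk-\binom{n-1}k=\binom{n-1}{k-1}$,
$$(J_j\psi)(x)=\sqrt n\sum_{k=1}^n\binom{n-1}{k-1}\big(\bar g_k(x)-\bar g_k\big).$$
Terms with different sets of arguments are orthogonal, so
$$\mathbb E(J_j\psi)^2=n\sum_{k=1}^n\binom{n-1}{k-1}^2v_k\Big[\binom{2n}{k-1}^{-1}+\binom{2n}k^{-1}\Big].$$
Now use
$$\binom{2n}k\ge\binom{2n}{k-1}\ge2^{k-1}\binom{n-1}{k-1},\qquad n\binom{n-1}{k-1}=k\binom nk.$$
This gives
$$\mathbb E(J_j\psi)^2\le2\sum_{k=1}^nk\,2^{1-k}\binom nkv_k\le2\operatorname{Var}\psi.\qquad∎$$
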